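\documentclass[11pt]{article}
\usepackage[left=1.15in,right=1.15in,bottom=1.4in,top=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\def\bR{{\mathbb R}}
\def\cX{{\mathcal X}}
\def\cL{{\mathcal L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf\Large On the Optimal Convergence Rates of Augmented Lagrangian Methods with Practical Error Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast an augmented Lagrangian method for convex programming can converge when its subproblems are stopped by a test on a subgradient and only a KKT point is assumed to exist.
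With the classical subproblems and bounded penalty parameters, no such test and no multiplier update can guarantee a KKT residual of order better than $k^{-1/2}$, or an averaged infeasibility of order better than $k^{-1}$, however small the tolerances are.
The relative error criterion of Eckstein and Silva is therefore worst-case optimal in this class.
We then show that the barrier disappears if the last subgradient is fed back into the next subproblem as a linear term.
The resulting method has a one-parameter relative error criterion and needs no proximal term. It reduces the KKT residual at the rate $k^{-2}$, which is optimal even for exact subproblem solutions.
The number of subproblems needed for accuracy $\varepsilon$ thus falls from $\Theta(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-1/2})$.
Under an error bound of modulus $\kappa$ on the multipliers, a restarted version converges linearly for every penalty parameter $c$, with $O(1+\sqrt{\kappa/c})$ subproblems per halving of the residual.
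\end{abstract}

\section{Introduction}

The augmented Lagrangian method of Hestenes \cite{hestenes} and Powell \cite{powell} owes its convergence rates to the fact that, on a convex program, it is the proximal point algorithm (PPA) applied to the dual \cite{rock-alm,rock-ppa}.
With exact subproblem solutions and a fixed penalty parameter, the constraints are violated by $O(1/k)$ after $k$ iterations \cite{guler91}, and extrapolating the multipliers leads to rates of order $1/k^2$ \cite{guler92}.
An error bound on the dual problem gives linear convergence, which becomes superlinear as the penalty parameter grows \cite{rock-alm,luque}.
The classical inexact theory measures the error in a subproblem by its optimality gap. A solver, however, usually knows only a gradient or a subgradient.

Eckstein and Silva \cite{es} found a relative error criterion that uses only a subgradient and has a single parameter.
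It guarantees convergence of the multipliers as soon as a Karush--Kuhn--Tucker (KKT) point exists \cite{es,alves}.
Zhao and Chen \cite{zc} asked whether it also preserves the speed of the exact method, noting that no interpretation as a PPA was available.
They proved fast linear convergence under a primal-dual error bound, provided that the penalty parameter exceeds a threshold.
The present paper takes up the general form of their question: {\em which rates of the exact method can be retained by an error criterion that is checked on a subgradient?}

Several partial answers are known.
Relative error criteria for the PPA go back to \cite{ss} and were combined with acceleration in \cite{ms}, but on the dual problem they require information about the dual function.
Global rates for variants of the method of \cite{es} are given in \cite{qu}.
Its proximal version is studied in \cite{ripalm,rip2}, where local linear rates under parameter restrictions and ergodic global rates are proved.
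Linear convergence under a dual error bound is obtained with implementable criteria in \cite{cst,lrs}, using summable tolerances and a further assumption on the problem.
Inexact accelerated methods rely on a compact domain \cite{nedelcu}, on strong convexity \cite{kang}, or on a proximal term and prescribed tolerances \cite{he2}.
For the accelerated methods of \cite{bot,he1}, the objective error and the infeasibility are $O(1/k^2)$, while the estimate of the stationarity residual in \cite{he1} is $o(1/k)$.
A related literature counts gradient evaluations instead of subproblems; see \cite{burns,sujanani} for recent results.

We work in the setting of \cite{zc}, namely
\begin{equation}\label{prob}
\min_{x\in\cX}\ f(x)\quad\mbox{s.t.}\quad h(x)=0,\quad g(x)\le0 .
\end{equation}
Here $\cX$ is a Euclidean space, $f:\cX\to(-\infty,+\infty]$ is closed, proper and convex, $h:\cX\to\bR^{m_1}$ is affine, and the components of $g:\cX\to\bR^{m_2}$ are convex and continuously differentiable.
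Let $D$ be the distance from the starting point to the set of KKT points, and let the penalty parameters be at most $c$. Our answer has three parts.

First, there is a barrier (Theorem \ref{thm:lower}).
Take any method that uses the classical subproblems, any multiplier update and any subgradient test with positive tolerances.
In the worst case, its first $K$ iterates are all infeasible by $D/(c\sqrt K)$, and averaging cannot guarantee better than $D/(cK)$.
These bounds occur on polyhedral problems for which the exact method finds the multiplier in one step.
The criterion of \cite{es}, with parameter $\sigma$, attains the first bound up to the factor $(1-\sigma)^{-1/2}$.
Moreover, with the usual multiplier update, a dual error bound alone implies no rate at all for the multipliers.

Second, the barrier can be removed (Theorem \ref{thm:upper}).
We subtract from each subproblem a linear term built from the subgradient at which the previous one was stopped.
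With a relative error criterion of the type in \cite{es}, the KKT residual after $K$ subproblems is then $O(D/(cK^2))$.
This order cannot be improved even with exact solutions (Proposition \ref{prop:opt}).
To our knowledge, it has not been obtained before with a relative subgradient test, with or without a proximal term.

Third, the new method converges linearly after restarting, for every penalty parameter (Theorem \ref{thm:local}).
It does so at an accelerated rate and under a weaker error bound than that of \cite{zc}.

The proofs use several known ideas.
The lower bounds are resisting oracle arguments in the tradition of \cite{ny}.
The first half of our algorithm combines the extrapolation of \cite{nesterov,guler92} with the auxiliary vector of \cite{es}.
The second half adapts the methods of \cite{kf,lpr} for making gradients small; running two such halves in succession was suggested in \cite{nggd}.
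Accelerated methods are known to accumulate errors \cite{dgn}, but that effect is cured by smaller tolerances, and the barrier found here is not.

Section \ref{sec:pre} collects the basic inequalities.
Section \ref{sec:algo} defines the class of methods to which the barrier applies and states the new algorithm.
All rates are proved in Section \ref{sec:conv}, and Section \ref{sec:end} concludes.

\subsection*{Notation}
All norms are Euclidean. For a closed convex set $C$, we write $\Pi_C$ for the projection onto $C$ and $\dist(\cdot,C)$ for the distance to $C$.
The convex hull is denoted by $\conv$, and $e_1,e_2,\ldots$ are the coordinate vectors.
Superscripts on vectors count iterations and subscripts denote components. Empty sums are $0$ and empty products are $1$.

\section{Preliminaries}\label{sec:pre}

Put $m=m_1+m_2$. For $p=(\lambda,\mu)\in\bR^m$, the Lagrangian of \eqref{prob} is
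\[
\cL(x,p)=f(x)+\ip{\lambda}{h(x)}+\ip{\mu}{g(x)}\quad\mbox{if }\mu\ge0,
\]
and $\cL(x,p)=-\infty$ otherwise. The dual function is $d(p)=\inf_x\cL(x,p)$.
We write $(y,u)\in\partial\cL(x,p)$ when $\cL(x,p)$ is finite and
\begin{equation}\label{subdiff}
\cL(x',p)\ge\cL(x,p)+\ip{y}{x'-x},\qquad
\cL(x,p')\le\cL(x,p)-\ip{u}{p'-p}
\end{equation}
for all $x'$ and $p'$. The operator $\partial\cL$ is maximal monotone \cite{rock-alm}, and we call $\|(y,u)\|$ a {\em KKT residual} at $(x,p)$.
The zeros of $\partial\cL$ are the KKT points. Throughout, we assume that they exist.
They then form the product $X^*\times P^*$ of the primal and dual solution sets. The optimal value is denoted by $f^*$.

If $(y,u)\in\partial\cL(x,p)$ and $u=(u_h,u_g)$, the second inequality in \eqref{subdiff} gives
\begin{equation}\label{feas}
h(x)=-u_h,\qquad g(x)\le-u_g,\qquad \cL(x,p)=f(x)-\ip pu .
\end{equation}
If also $(y',u')\in\partial\cL(x',p')$, we can bound $\cL(x',p)$ from below and from above by \eqref{subdiff}. Together with \eqref{feas}, this yields
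\begin{equation}\label{twopoint}
f(x')\ge f(x)+\ip{y}{x'-x}+\ip{p}{u'-u}.
\end{equation}

For $c>0$ and any $q=(\lambda,\mu)\in\bR^m$, the augmented Lagrangian is
\[
\cL_c(x,q)=f(x)+\ip{\lambda}{h(x)}+\frac c2\|h(x)\|^2+\frac1{2c}\Big(\|\max\{0,\mu+cg(x)\}\|^2-\|\mu\|^2\Big).
\]
Define $U_c(x,q)=\big(-h(x),\ \min\{\mu/c,-g(x)\}\big)$, so that $q-cU_c(x,q)$ is the usual multiplier update.
Differentiating the smooth terms of $\cL_c$ shows that
\begin{equation}\label{step}
y\in\partial_x\cL_c(x,q),\quad u=U_c(x,q),\quad p=q-cu
\qquad\Longrightarrow\qquad (y,u)\in\partial\cL(x,p).
\end{equation}
No sign condition on $q$ is needed. Every approximate solution of a subproblem thus comes with a computable KKT residual.

\section{Inexact Augmented Lagrangian Methods}\label{sec:algo}

\subsection{Classical schemes}

The following definition fixes the form of the subproblems and leaves the rest of the method free.

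\begin{definition}\label{def:classical}
A {\em classical scheme} is a deterministic procedure that knows $\cX$, $h$ and $g$, and learns about $f$ through the records $(x^j,y^j,f(x^j))$.
At iteration $k$ it uses the records with $j<k$ to choose a vector $q^k\in\bR^m$, a penalty parameter $c_k>0$ and a stopping test.
A solver then supplies any pair $(x^k,y^k)$ with $y^k\in\partial_x\cL_{c_k}(x^k,q^k)$ that passes the test, and we set
\[
u^k=U_{c_k}(x^k,q^k),\qquad p^k=q^k-c_ku^k .
\]
The test must accept at least all pairs with $\|y\|<\delta_k(x,f(x))$. Here $\delta_k$ is an arbitrary function, determined by the earlier records, that is positive whenever $U_{c_k}(x,q^k)\ne0$.
Any sequence obtained in this way is called a {\em run} of the scheme.
\end{definition}

The tolerances may be absolute or relative. They may decrease at any speed and may be scaled by any function of $x^1,\ldots,x^k$.
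The choice of $q^k$ may involve momentum, averaging or cutting planes.

The method of \cite{es} takes $q^k=p^{k-1}$ and uses the test and the auxiliary update
\begin{equation}\label{EStest}
2|\ip{x^k-w^{k-1}}{y^k}|+c_k\|y^k\|^2\le\sigma c_k\|u^k\|^2,\qquad w^k=w^{k-1}-c_ky^k .
\end{equation}
For $\sigma\in(0,1)$ it is a classical scheme.
For every KKT point $(x^*,p^*)$, its $k$th iteration decreases $\|w-x^*\|^2+\|p-p^*\|^2$ by at least $(1-\sigma)c_k^2\|u^k\|^2$. This is proved in \cite{es} and is also the case $k=\omega=1$ of \eqref{energy1} below.
With $c_k\equiv c$ and $D=\dist((w^0,p^0),X^*\times P^*)$, it follows that
\begin{equation}\label{ESrates}
\min_{k\le K}\|u^k\|\le\frac{D}{c\sqrt{(1-\sigma)K}},\qquad
\Big\|\frac1K\sum_{k=1}^Ku^k\Big\|=\frac{\|p^0-p^K\|}{cK}\le\frac{2D}{cK}.
\end{equation}
Since $\|y^k\|\le\|u^k\|$, the first estimate also controls the whole KKT residual.

\subsection{A method with residual feedback}

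Our method approximately solves the subproblems
\begin{equation}\label{tilted}
\min_{x\in\cX}\ \phi_k(x):=\cL_c(x,q^k)-\ip{b^k}{x},
\end{equation}
where $b^k$ is a multiple of the previous subgradient $y^{k-1}$. It performs $2N$ iterations.
Its coefficients are defined forwards in the first half and backwards in the second:
\begin{equation}\label{coef}
\begin{aligned}
&t_0=A_0=0, && t_k=\tfrac12\Big(1+\sqrt{1+4t_{k-1}^2}\Big), && A_k=ct_k^2 && (1\le k\le N),\\
&t_{2N}=1, && t_k=1+\sqrt{t_{k+1}^2-t_{k+1}+1}, && A_k=\frac{t_k}{t_k-1}A_{k-1} && (N<k<2N).
\end{aligned}
\end{equation}
Let $a_k=A_k-A_{k-1}$. Then $a_k=A_k/t_k>0$ for $1\le k<2N$. For $1\le k\le N$ we also have
\begin{equation}\label{coef1}
a_k^2=cA_k,\qquad \tfrac14c(k+1)^2\le A_k\le ck^2 .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{.96\textwidth}
\begin{algo}\label{alg}
{\bf An augmented Lagrangian method with residual feedback.}
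\end{algo}
Choose $c>0$, $\sigma\in[0,1)$, a scale $\omega>0$, an integer $N\ge1$, $w^0\in\cX$ and $p^0\in\bR^m$.
Put $z^0=p^0$, $y^0=0$, $\bar u^N=0$ and $\gamma_k=A_{\min\{k,N\}}/\omega^2$. For $k=1,\ldots,2N$:
\begin{enumerate}
\item[\bf 1.] If $k\le N$, set
\[
q^k=\frac{A_{k-1}p^{k-1}+a_kz^{k-1}}{A_k},\qquad b^k=\frac{A_{k-1}}{A_k}\,y^{k-1},\qquad \hat w^k=w^{k-1}.
\]
If $k>N$, set
\[
q^k=p^{k-1}-c(t_k-1)\bar u^{k-1},\qquad b^k=y^{k-1},\qquad
\hat w^k=\frac{A_Nw^{k-1}+\sum_{N<j<k}a_jx^j}{A_{k-1}}.
\]
\item[\bf 2.] Find $x^k$ and $r^k\in\partial\phi_k(x^k)$ such that, with $u^k=U_c(x^k,q^k)$,
\begin{equation}\label{test}
2\ip{x^k-\hat w^k}{r^k}+\gamma_k\|r^k\|^2\le\sigma c\|u^k\|^2 .
\end{equation}
\item[\bf 3.] Set $p^k=q^k-cu^k$, \ $y^k=b^k+r^k$ \ and \ $w^k=w^{k-1}-\gamma_kr^k$.

If $k\le N$, set $z^k=z^{k-1}-a_ku^k$. Otherwise set $\bar u^k=\big(u^k+(t_k-1)\bar u^{k-1}\big)/t_k$.
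\end{enumerate}
\end{minipage}}
\end{center}

By \eqref{step}, $(y^k,u^k)\in\partial\cL(x^k,p^k)$ for every $k\ge1$.
The scale $\omega$ weighs primal against dual distances, and one may take $\omega=1$.
In that case the first iteration is an iteration of \eqref{EStest} without the absolute value. All our results hold a fortiori if the absolute value is kept.

\begin{remark}\label{rem:attain}
Step 2 can always be carried out.
An exact solution of \eqref{tilted} passes with $r^k=0$.
If $\sigma>0$, a bounded sequence of candidates whose subgradients tend to zero passes after finitely many trials, unless $U_c(\cdot,q^k)$ tends to zero along it.
In all cases, the minimizer of $\phi_k+\|\cdot-\hat w^k\|^2/(2\gamma_k)$ passes with $r^k=(\hat w^k-x^k)/\gamma_k$, since the left side of \eqref{test} is then $-\gamma_k\|r^k\|^2$.
The solver may therefore use a proximal term, but it is not required to.
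\end{remark}

\section{Convergence Rate Analysis}\label{sec:conv}

We first prove the lower bounds for classical schemes, then the global rate of Algorithm \ref{alg}, and finally its local rate.

\subsection{The barrier for classical schemes}

In this subsection $\cX=\bR\times\bR^m$, $x=(\tau,v)$, and the only constraint is $h(x)=v=0$.
The next lemma describes answers that no stopping test can exclude.

\begin{lemma}\label{lem:realize}
Fix a classical scheme. Suppose that each of its choices $(q^k,c_k)$ is answered, on the basis of the choices made so far, by a vector $v^k\ne0$ and a number $\alpha_k$. Put
\[
p^k=q^k+c_kv^k,\qquad \varphi_k(v)=\alpha_k-\ip{p^k}{v-v^k}.
\]
Suppose that, whatever the choices are, there is $p^*\in\bR^m$ such that for all $k$
\begin{equation}\label{half}
\varphi_k(0)<0,\qquad \varphi_k(v^j)<\alpha_j\ \ (j<k),\qquad -\ip{p^*}{v^k}<\alpha_k ,
\end{equation}
and that either there are finitely many iterations or $p^k\to p^*$.
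Then there are a Lipschitz convex function $f$ and a run of the scheme on \eqref{prob} with $h(x^k)=v^k$ for all $k$.
Moreover, $(0,p^*)$ is a KKT point and $d(p)=-\infty$ for all $p\ne p^*$. In the finite case $f$ is polyhedral.
\end{lemma}

\begin{proof}
We construct points $x^k=(\tau_k,v^k)$, numbers $\eta_k\in(0,1]$ and affine functions
\[
\ell_k(\tau,v)=\varphi_k(v)+\eta_k(\tau-\tau_k)
\]
by induction. At iteration $k$ the earlier records determine $q^k$, $c_k$ and $\delta_k$, and hence $v^k$ and $\alpha_k$.
Since $\eta_j>0$ for $j<k$, we can take $\tau_k$ so negative that $\ell_j(x^k)<\alpha_k$ for all $j<k$.
With $x^k$ now fixed, the first two conditions in \eqref{half} allow us to take $\eta_k$ so small that
\[
\eta_k<\delta_k(x^k,\alpha_k),\qquad \ell_k(0)<0,\qquad \ell_k(x^j)<\alpha_j\ \ (j<k).
\]
We give the scheme the record $(x^k,y^k,\alpha_k)$ with $y^k=(\eta_k,0)$.

Let $\ell_*(\tau,v)=-\ip{p^*}v$ and $f=\sup\{\ell_*,\ell_1,\ell_2,\ldots\}$.
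These affine functions have bounded gradients and are nonpositive at $0$, so $f$ is finite, convex and Lipschitz.
By construction and the last condition in \eqref{half}, $f(x^k)=\ell_k(x^k)=\alpha_k$.
Hence $(\eta_k,-p^k)\in\partial f(x^k)$, and
\[
y^k=(\eta_k,-p^k)+(0,q^k+c_kv^k)\in\partial_x\cL_{c_k}(x^k,q^k).
\]
The records are thus those of a run on $f$.
Likewise $f(0)=\ell_*(0)$ gives $(0,-p^*)\in\partial f(0)$, so $(0,p^*)$ is a KKT point.

Finally, $\ell_k(\tau,v)\le\eta_k\tau-\ip{p^k}v$. In the finite case, and also if $p^k\to p^*$, this implies $f(\tau,v)\to-\ip{p^*}v$ as $\tau\to-\infty$.
Therefore $d(p)\le\inf_v\ip{p-p^*}v=-\infty$ for $p\ne p^*$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:lower}
Let $c,D>0$, $\theta\in(0,1)$ and $K\ge1$. For every classical scheme with $c_k\le c$, the following hold.
\begin{enumerate}
\item[(a)] There are a problem \eqref{prob} and a run on it such that
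\[
\|h(x^k)\|\ge\frac{\theta D}{c\sqrt K},\qquad k=1,\ldots,K.
\]
\item[(b)] There are a problem \eqref{prob} and a run on it such that
\[
\|h(x)\|\ge\frac{\theta D}{cK}\qquad\mbox{for all }x\in\conv\{x^1,\ldots,x^K\}.
\]
\end{enumerate}
Both problems have $K+1$ variables, $K$ linear equations and a finite polyhedral objective, and they satisfy $\dist(0,X^*\times P^*)=D$.
The next statement requires no bound on the penalty parameters.
\begin{enumerate}
\item[(c)] Let $\pi_0>\pi_1>\cdots$ be any sequence tending to $0$. For every classical scheme with $q^k=p^{k-1}$ and $p^0=\pi_0$, there are a problem with two variables and one linear equation, and a run on it, such that $P^*=\{0\}$ and $p^k=\pi_k$ for all $k$.
\end{enumerate}
In all three problems the dual function is finite at a single point, so the exact dual PPA terminates in one step.
\end{theorem}

\begin{proof}
It suffices to give answers that satisfy \eqref{half}.
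For (a) and (b), let $m=K$, $\pi=D/\sqrt K$ and $\rho=\theta\pi/c$.
At iteration $k$ choose a sign $\zeta_k\in\{-1,1\}$ with $\zeta_kq^k_k\le0$, and let $p^*=\pi(\zeta_1,\ldots,\zeta_K)$.
Then $\|p^*\|=D$, and the first $k$ components of $p^*$ are known at iteration $k$.

\medskip
{\it (a)} Take
\[
p^k=(p^*_1,\ldots,p^*_{k-1},\ \theta p^*_k,\ q^k_{k+1},\ldots,q^k_K),\qquad v^k=(p^k-q^k)/c_k .
\]
The vector $v^k$ is supported on the first $k$ coordinates, and $\zeta_kv^k_k\ge\theta\pi/c_k\ge\rho$. Put
\[
\beta_k=\ip{p^*-p^k}{v^k}=(1-\theta)\pi\zeta_kv^k_k>0,\qquad \alpha_k=-\ip{p^*}{v^k}+\beta_k/2 .
\]
Both numbers are known at iteration $k$, and $\varphi_k(v)=-\beta_k/2-\ip{p^k}v$.
The first and last conditions in \eqref{half} are immediate.
For $j<k$ we have $\ip{p^k}{v^j}=\ip{p^*}{v^j}$, so $\varphi_k(v^j)<-\ip{p^*}{v^j}<\alpha_j$.
Lemma \ref{lem:realize} gives a run with $\|h(x^k)\|=\|v^k\|\ge\rho$.

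\medskip
{\it (b)} Fix numbers $-c\rho^2>\alpha_1>\cdots>\alpha_K>-\pi\rho$, which is possible because $c\rho<\pi$. Take
\[
S_k=\conv\{\rho\zeta_1e_1,\ldots,\rho\zeta_ke_k\},\qquad v^k=\Pi_{S_k}(-q^k/c_k).
\]
The projection inequality says that $\ip{p^k}{v-v^k}\ge0$ for all $v\in S_k$.
With $v=v^j$ and $j<k$, it gives $\varphi_k(v^j)\le\alpha_k<\alpha_j$. With $v=\rho\zeta_ke_k$, it gives
\[
\varphi_k(0)=\alpha_k+\ip{p^k}{v^k}\le\alpha_k+\rho\zeta_k(q^k_k+c_kv^k_k)\le\alpha_k+c\rho^2<0 .
\]
Every $v\in S_K$ satisfies $\ip{p^*}v=\pi\rho$.
This proves the last condition in \eqref{half}. It also shows that $\|v\|\ge\pi\rho/D=\theta D/(cK)$ on $S_K$, which proves (b).

\medskip
{\it (c)} Take $m=1$, $p^*=0$, $v^k=(\pi_k-\pi_{k-1})/c_k<0$ and $\alpha_k=\pi_{k+1}|v^k|>0$.
Then $p^k=\pi_k$ and $\varphi_k(0)=(\pi_{k+1}-\pi_k)|v^k|<0$. For $j<k$,
\[
\varphi_k(v^j)=\varphi_k(0)+\pi_k|v^j|<\pi_{j+1}|v^j|=\alpha_j .
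\]
Thus \eqref{half} holds, and the proof is complete.
\end{proof}

\begin{remark}
Comparing (a) and (b) with \eqref{ESrates}, we see that the method of \cite{es}, started at the origin, has the best worst-case order of all classical schemes.
In (a) its constant is also optimal in the limit $\sigma\to0$.
Part (c) explains why the method has not been identified with an inexact PPA on the dual.
For $\pi_k=1/(k+1)$, the distance from $p^k$ to the exact proximal point is $\pi_k$. This is neither summable nor $O(|p^k-p^{k-1}|)$, so both criteria of \cite{rock-ppa} fail.
Part (c) also shows that the linear rates of \cite{zc,cst,lrs} need some hypothesis beyond a dual error bound, as long as the test is of the kind in Definition \ref{def:classical}.
\end{remark}

\begin{remark}
Theorem \ref{thm:lower} is a worst case over the pairs that a solver may return, and its iterates can be very large.
This is unavoidable. If the domain of $f$ has a known diameter $R$, then $R\|y^k\|$ bounds the optimality gap of the subproblem, and small tolerances reproduce the exact method.
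The theorem concerns guarantees that depend only on the distance to a KKT point, as those of the exact method and \eqref{ESrates} do.
\end{remark}

\subsection{The global convergence rate}

Condition \eqref{half} compares a new multiplier with the old primal points, but never an old multiplier with a new primal point.
The missing comparison is \eqref{twopoint} with $x=x^{k-1}$ and $x'=x^k$. It contains the term $\ip{y^{k-1}}{x^k}$, and no tolerance chosen at iteration $k-1$ can make this term small.
The linear term in \eqref{tilted} cancels it. This leads to the second main result.

\begin{theorem}\label{thm:upper}
Let $(x^*,p^*)$ be any KKT point of \eqref{prob}, and let
\[
D^2=\|p^0-p^*\|^2+\omega^2\|w^0-x^*\|^2 .
\]
Every sequence generated by Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For $1\le k\le N$, the point $\bar x^k=A_k^{-1}\sum_{j=1}^ka_jx^j$ satisfies
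\[
\big\|\big(h(\bar x^k),\max\{0,g(\bar x^k)\}\big)\big\|\le\frac{8D}{c(k+1)^2},\qquad
|f(\bar x^k)-f^*|\le\frac{2D^2+8D\|p^*\|}{c(k+1)^2}.
\]
\item[(b)] The last iterate satisfies $(y^{2N},u^{2N})\in\partial\cL(x^{2N},p^{2N})$, with
\begin{equation}\label{main}
\|u^{2N}\|\le\frac{6\sqrt2\,D}{\sqrt{1-\sigma}\;c(N+1)^2},\qquad
\|y^{2N}\|\le\frac{8\omega D}{c(N+1)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\ge1$ define
\[
H_k=f^*-f(x^k)+\ip{y^k}{x^k-x^*}+\ip{p^k}{u^k},\qquad
G_k=f(x^k)-f^*-\ip{p^*}{u^k}.
\]
Applying \eqref{twopoint} to the $k$th iterate and the KKT point, in both orders, gives $H_k\ge0$ and $G_k\ge0$.
Applying it with $x=x^i$ and $x'=x^j$ gives
\begin{equation}\label{Hineq}
H_j-H_i\le\ip{x^j-x^*}{y^j-y^i}+\ip{u^j}{p^j-p^i},\qquad i,j\ge1 .
\end{equation}
Put $W_k=\omega^2\|w^k-x^*\|^2$. The update of $w^k$ implies
\begin{equation}\label{Wid}
2A_{\min\{k,N\}}\ip{w^{k-1}-x^*}{r^k}=W_{k-1}-W_k+A_{\min\{k,N\}}\gamma_k\|r^k\|^2 .
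\end{equation}

\medskip
{\it (a)} Let $k\le N$. From Steps 1 and 3 and $a_k^2=cA_k$, we get
\[
A_ky^k-A_{k-1}y^{k-1}=A_kr^k,\qquad A_kp^k-A_{k-1}p^{k-1}=a_kz^k .
\]
Multiply \eqref{Hineq} for $(i,j)=(k-1,k)$ by $A_{k-1}$; this contribution is absent when $k=1$. Add $a_k$ times the identity
$H_k+G_k=\ip{x^k-x^*}{y^k}+\ip{u^k}{p^k-p^*}$. The result is
\[
A_kH_k-A_{k-1}H_{k-1}+a_kG_k\le A_k\ip{x^k-x^*}{r^k}+a_k\ip{u^k}{z^k-p^*}.
\]
By \eqref{test}, \eqref{Wid} and the update of $z^k$,
\begin{align*}
2A_k\ip{x^k-x^*}{r^k}&\le W_{k-1}-W_k+\sigma cA_k\|u^k\|^2,\\
2a_k\ip{u^k}{z^k-p^*}&=\|z^{k-1}-p^*\|^2-\|z^k-p^*\|^2-cA_k\|u^k\|^2 .
\end{align*}
Summing over the iterations, we obtain for $k\le N$ that
\begin{equation}\label{energy1}
2A_kH_k+2\sum_{j=1}^ka_jG_j+W_k+\|z^k-p^*\|^2+(1-\sigma)c\sum_{j=1}^kA_j\|u^j\|^2\le D^2 .
\end{equation}
In particular, the vector $\tilde u=A_k^{-1}\sum_{j\le k}a_ju^j=(p^0-z^k)/A_k$ has norm at most $2D/A_k$.
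By \eqref{feas} and convexity, $h(\bar x^k)=-\tilde u_h$ and $g(\bar x^k)\le-\tilde u_g$.
The inequality $\cL(\bar x^k,p^*)\ge f^*$, the convexity of $f$ and \eqref{energy1} then give
\[
\ip{p^*}{\tilde u}\le f(\bar x^k)-f^*\le\ip{p^*}{\tilde u}+\frac{D^2}{2A_k}.
\]
Now (a) follows from \eqref{coef1}.

\medskip
{\it (b)} Put $K=2N$. In this part all sums over $k$ run from $N+1$ to $K$.
Since $\sum_{N<j<k}a_j=A_{k-1}-A_N$, we have
\[
A_N(H_K-H_N)=\sum_kA_{k-1}(H_k-H_{k-1})+\sum_{N<j<K}a_j(H_j-H_K).
\]
We bound each difference on the right by \eqref{Hineq}. In the second half $y^k-y^{k-1}=r^k$, so
\[
y^j-y^K=-\sum_{k>j}r^k,\qquad p^j-p^K=-\sum_{k>j}(p^k-p^{k-1}).
\]
Also, $a_j=A_j/t_j$ implies $A_{k-1}\bar u^{k-1}=\sum_{N<j<k}a_ju^j$. Exchanging the order of summation therefore gives
\begin{equation}\label{split}
A_N(H_K-H_N)\le\sum_k(I_k+J_k),
\end{equation}
where
\[
I_k=\Big\langle A_{k-1}(x^k-x^*)-\sum_{N<j<k}a_j(x^j-x^*),\,r^k\Big\rangle,\qquad
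J_k=A_{k-1}\ip{u^k-\bar u^{k-1}}{p^k-p^{k-1}}.
\]

By the definition of $\hat w^k$, we have $I_k=A_{k-1}\ip{x^k-\hat w^k}{r^k}+A_N\ip{w^{k-1}-x^*}{r^k}$.
Using \eqref{Wid}, $A_N\le A_{k-1}$ and \eqref{test}, we find
\begin{equation}\label{Ibound}
2I_k\le W_{k-1}-W_k+\sigma cA_{k-1}\|u^k\|^2 .
\end{equation}

Next, $p^k-p^{k-1}=-ct_k\bar u^k$ and $u^k-\bar u^{k-1}=t_k(\bar u^k-\bar u^{k-1})$. Hence
\[
J_k=-cA_{k-1}t_k^2\ip{\bar u^k-\bar u^{k-1}}{\bar u^k}.
\]
For all vectors $a,b$ and every real $t$, expanding the squares verifies that
\[
2t^2\ip{a-b}a=\|ta-(t-1)b\|^2+t(t-1)\|a\|^2-(t^2-t+1)\|b\|^2+t\|a-b\|^2 .
\]
With $a=\bar u^k$, $b=\bar u^{k-1}$ and $t=t_k$, this gives
\[
2J_k\le-cA_{k-1}\Big(\|u^k\|^2+t_k(t_k-1)\|\bar u^k\|^2-(t_k^2-t_k+1)\|\bar u^{k-1}\|^2\Big).
\]
The terms containing $\bar u$ cancel in the sum over $k$. Indeed, $\bar u^N=0$, $t_K=1$, and for $N<k<K$ the definition \eqref{coef} gives
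\[
A_{k-1}t_k(t_k-1)=A_k(t_k-1)^2=A_k(t_{k+1}^2-t_{k+1}+1).
\]
Combining this with \eqref{split}, \eqref{Ibound} and \eqref{energy1}, we arrive at
\begin{equation}\label{energy2}
2A_NH_K+W_K+(1-\sigma)c\sum_kA_{k-1}\|u^k\|^2\le2A_NH_N+W_N\le D^2 .
\end{equation}

In both halves $\gamma_jr^j=\gamma_jy^j-\gamma_{j-1}y^{j-1}$, so $w^K=w^0-\gamma_Ky^K$.
As $W_0\le D^2$ and $W_K\le D^2$, it follows that $\|y^K\|\le2\omega D/A_N$. By \eqref{coef1}, this is the second estimate in \eqref{main}.

For the first estimate we need a lower bound on $A_{K-1}$. We claim that
\begin{equation}\label{product}
\prod_{j=i}^{K-1}\frac{t_j}{t_j-1}\ge\frac29(t_i+1)^2,\qquad N<i\le K .
\end{equation}
This holds for $i=K$, where $t_i=1$, and for $i=K-1>N$, where $t_i=2$.
For the downward induction, let $t=t_{i+1}\ge2$ and $s=t_i$. It suffices to show that $s(t+1)^2\ge(s-1)(s+1)^2$.
From $(s-1)^2=t^2-t+1$ we get
\[
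\tfrac12\le s-t\le\tfrac34,\qquad (s-t)(s+t-1)=s .
\]
The same relation gives
\[
s(t+1)^2-(s-1)(s+1)^2=2s+1-3s(s-t)\ge2s+1-\frac{3s^2}{2s-7/4}\ge0,
\]
where the last step uses $s\ge5/2$. This proves \eqref{product}.

Since $t_j\ge t_{j+1}+1/2$ for $N<j<K$, we have $t_{N+1}\ge(N+1)/2$.
Taking $i=N+1$ in \eqref{product} yields $A_{K-1}\ge A_N(N+3)^2/18\ge c(N+1)^4/72$.
The last term of the sum in \eqref{energy2} now gives the first estimate in \eqref{main}.
\end{proof}

The first half of Algorithm \ref{alg} does not depend on $N$, so part (a) needs no horizon.
For part (b), one can try $N=1,2,4,\ldots$ from the same starting point until the computed residual is at most $\varepsilon$.
With $\omega=1$ and fixed $\sigma$, this takes $O(1+\sqrt{D/(c\varepsilon)})$ subproblems and requires no knowledge of $D$.
The feedback cannot be omitted: with $b^k\equiv0$ and $\sigma>0$, Algorithm \ref{alg} is a classical scheme and Theorem \ref{thm:lower} applies to it.

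The standard tridiagonal example \cite{nemirovsky,nesterov} shows that the order in Theorem \ref{thm:upper} is optimal.
We record it under the usual span condition, which Algorithm \ref{alg} satisfies when $p^0=0$ and the subproblems are solved exactly.

\begin{proposition}\label{prop:opt}
For all $c,D>0$ and $K\ge1$, there is a convex quadratic program in $\bR^K$ with $h(x)=x$ and $\dist(0,X^*\times P^*)=D$ that has the following property.
If each $x^k$ solves \eqref{tilted} exactly and $q^k-b^k$ lies in the span of $x^1,\ldots,x^{k-1}$, then $\|h(x)\|\ge D/(5cK^2)$ for all $x\in\conv\{x^1,\ldots,x^K\}$.
\end{proposition}

\begin{proof}
Let $M$ be the $K\times K$ matrix with $2$ on the diagonal, $-1$ next to it and $0$ elsewhere. Then $0\prec M\prec4I$.
The entries of $M^{-1}e_1$ lie in $(0,1)$, so $p^*=\beta M^{-1}e_1$ has norm $D$ for some $\beta\ge D/\sqrt K$. Let
\[
f(x)=\tfrac c2\ip x{(5M^{-1}-I)x}-\ip{p^*}x .
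\]
The only KKT point is $(0,p^*)$, and $5cx^k=\beta e_1-M(q^k-b^k)$.
By induction, $q^k-b^k$ is supported on the first $k-1$ coordinates.
The vector $a=(1,2,\ldots,K)$ satisfies $Ma=(K+1)e_K$, so $\ip a{x^k}=\beta/(5c)$ for all $k\le K$.
The claim follows from $\|a\|\le K^{3/2}$.
\end{proof}

\begin{remark}
The work inside the subproblems can also be bounded.
Let $\omega=1$, let $g$ be affine, and let $f$ be the sum of a convex function with Lipschitz gradient and a closed convex function with a computable proximal mapping.
Let $\Lambda$ be a Lipschitz constant for the gradient of the smooth part of $\cL_c(\cdot,q)$, and let $\tilde x$ minimize $\psi=\phi_k+\|\cdot-\hat w^k\|^2/(2\gamma_k)$.
Started at $\hat w^k$, FISTA followed by FISTA-G \cite{lpr} finds in $n$ proximal gradient steps a point $x$ and a subgradient $\xi\in\partial\psi(x)$ with
\[
\|\xi\|\le C(\Lambda+1/\gamma_k)\|\tilde x-\hat w^k\|/n^2,
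\]
where $C$ is an absolute constant.
After $O(\sqrt{1+\gamma_k\Lambda})$ steps we thus have $2\gamma_k\|\xi\|\le\|\tilde x-\hat w^k\|$.
Strong convexity gives $\|x-\tilde x\|\le\gamma_k\|\xi\|$, and so $\gamma_k\|\xi\|\le\|x-\hat w^k\|$.
For $r^k=\xi-(x-\hat w^k)/\gamma_k$, the left side of \eqref{test} equals $\gamma_k\|\xi\|^2-\|x-\hat w^k\|^2/\gamma_k\le0$.
Algorithm \ref{alg} therefore needs $O(N+N^2\sqrt{c\Lambda})$ proximal gradient steps in all.
This is $O(1/\varepsilon)$ for a KKT residual $\varepsilon$, the same order as in \cite{sujanani}.
\end{remark}

\subsection{An error bound condition}

The analysis in \cite{zc} assumes that there are $\kappa,\epsilon>0$ such that
\begin{equation}\label{ZC}
\dist\big((x,p),X^*\times P^*\big)\le\kappa\|(y,u)\|
\quad\mbox{whenever }(y,u)\in\partial\cL(x,p),\ \|(y,u)\|\le\epsilon .
\end{equation}
This can fail for semidefinite programs even when the KKT point is unique and the dual problem has an error bound \cite{cst}.
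The following condition concerns only the multipliers and allows a square root dependence on $y$.

\begin{assumption}\label{ass}
There are $\kappa,\kappa',\epsilon>0$ such that
\[
\dist(p,P^*)\le\kappa\|u\|+\kappa'\|y\|^{1/2}
\quad\mbox{whenever }(y,u)\in\partial\cL(x,p),\ \|(y,u)\|\le\epsilon .
\]
\end{assumption}

Clearly \eqref{ZC} implies Assumption \ref{ass} with the same $\kappa$. When the solution sets are bounded, a dual error bound is enough.

\begin{proposition}
Suppose that $X^*\times P^*$ is bounded. Suppose also that, for some $\kappa_d>0$, one has $\dist(p,P^*)\le\kappa_d\|u\|$ whenever $u\in\partial(-d)(p)$ and $\|u\|$ is sufficiently small.
Then Assumption \ref{ass} holds with $\kappa=2\kappa_d$.
\end{proposition}

\begin{proof}
A maximal monotone operator with a nonempty bounded value at a point is nonempty-valued and bounded on a neighborhood of that point \cite[Chapter 12]{rw}.
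So $(\partial\cL)^{-1}$ is nonempty-valued on a neighborhood of $0$ and maps it into a set of some finite diameter $R$.
Its graph is closed, and hence $\dist(p,P^*)\to0$ as $(y,u)\to0$ with $(y,u)\in\partial\cL(x,p)$.

Take such a point with $(y,u)$ small. Let $p'$ maximize $d-\|\cdot-p\|^2/(2\kappa_d)$, and put $u'=(p-p')/\kappa_d\in\partial(-d)(p')$.
Then $\|u'\|\le\dist(p,P^*)/\kappa_d$ is small, so $(\partial\cL)^{-1}(0,u')$ is nonempty.
This set consists of the saddle points of $\cL(x,p)+\ip{u'}p$, and $p'$ maximizes the corresponding dual function $d+\ip{u'}\cdot$.
Thus $(0,u')\in\partial\cL(x',p')$ for some $x'$. Monotonicity gives
\[
\kappa_d\|u'\|^2\le\kappa_d\|u\|\|u'\|+R\|y\|,
\qquad\mbox{so}\qquad \|u'\|\le\|u\|+\sqrt{R\|y\|/\kappa_d}.
\]
It remains to note that $\dist(p,P^*)\le\|p-p'\|+\dist(p',P^*)\le2\kappa_d\|u'\|$.
\end{proof}

\subsection{The local convergence rate}

We restart Algorithm \ref{alg} in a way that uses none of the constants in Assumption \ref{ass}.
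Fix $c$, $\sigma$, $w^0$ and an initial multiplier $\hat p^0$.
In stage $i=1,2,\ldots$, put $\varepsilon_i=2^{-i}$ and $\omega_i=\varepsilon_i/i$.
Run Algorithm \ref{alg} from $(w^0,\hat p^{i-1})$ with $\omega=\omega_i$ and $N=1,2,4,\ldots$ until
\begin{equation}\label{stage}
\|u^{2N}\|\le\varepsilon_i\quad\mbox{and}\quad\|y^{2N}\|\le\omega_i\varepsilon_i .
\end{equation}
Then set $\hat p^i=p^{2N}$. By \eqref{main}, every stage terminates, whether or not an error bound holds.

\begin{theorem}\label{thm:local}
Let $c>0$ and $\sigma\in[0,1)$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that \eqref{ZC} holds and that $(w^0,p^0)$ is sufficiently close to $X^*\times P^*$. Then Algorithm \ref{alg} with $\omega=1$ satisfies
\[
\dist\big((x^{2N},p^{2N}),X^*\times P^*\big)\le\frac{12\kappa}{\sqrt{1-\sigma}\;c(N+1)^2}\,\dist\big((w^0,p^0),X^*\times P^*\big).
\]
\item[(b)] Suppose that Assumption \ref{ass} holds. Then every sufficiently late stage of the restarted method solves at most
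\[
4+42\,(1-\sigma)^{-1/4}\sqrt{\kappa/c}
\]
subproblems, and $\|\hat p^i-p^\infty\|=O(2^{-i})$ for some $p^\infty\in P^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it (a)} Apply \eqref{main} with the KKT point nearest to $(w^0,p^0)$.
Since $72+64<12^2$, the residual is at most $12D/(\sqrt{1-\sigma}\,c(N+1)^2)$.
For small $D$ this is at most $\epsilon$, and \eqref{ZC} applies.

\medskip
{\it (b)} Let $D_i$ be the smallest value of $D$ in stage $i$ over all KKT points.
For large $i$, Assumption \ref{ass} and \eqref{stage} for stage $i-1$ give
\[
D_i\le\dist(\hat p^{i-1},P^*)+\omega_i\dist(w^0,X^*)
\le\Big(2\kappa+\frac{2\kappa'}{\sqrt{i-1}}+\frac{\dist(w^0,X^*)}i\Big)\varepsilon_i\le3\kappa\varepsilon_i .
\]
By \eqref{main}, condition \eqref{stage} then holds whenever $N\ge\bar N$, where $\bar N^2=27\kappa/(c\sqrt{1-\sigma})$.
The last $N$ tried is therefore at most $\max\{1,2\bar N\}$, and the stage solves at most $4+8\bar N$ subproblems. This gives the stated bound.

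The difference $p^{2N}-p^0$ is a linear combination of $u^1,\ldots,u^{2N}$ whose coefficients depend only on $c$ and $N$.
By \eqref{energy1} and \eqref{energy2}, each of these vectors has norm at most $D_i/(c\sqrt{1-\sigma})$.
As $N$ stays bounded, $\|\hat p^i-\hat p^{i-1}\|=O(2^{-i})$.
Hence $\hat p^i$ converges at this rate, and its limit lies in $P^*$ because $D_i\to0$.
\end{proof}

\begin{remark}
As in \cite{zc}, the modulus in (a) is inversely proportional to $c$. Restarting from $(x^{2N},p^{2N})$ with penalty parameters that tend to infinity therefore gives superlinear convergence.
The result of \cite{zc} requires $c>2\kappa(\sigma+\sqrt\sigma)$. Here a small $c$ is compensated by the factor $(N+1)^2$.
For $c\ll\kappa$, the bound in (b) also improves on the exact method with the usual multiplier update, which needs on the order of $\kappa/c$ iterations to halve the error when $d(p)=-\|p\|^2/(2\kappa)$.
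\end{remark}

\section{Conclusions}\label{sec:end}

For convex programs that are only assumed to have a KKT point, we have determined the worst-case order of augmented Lagrangian methods with bounded penalty parameters and subgradient tests.
With the classical subproblems, reaching a KKT residual $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ of them, and the criterion of Eckstein and Silva is already optimal.
Carrying the last subgradient into the next subproblem lowers this number to $\Theta(\varepsilon^{-1/2})$, the optimal order for exact solutions.
Under an error bound, the same device gives accelerated linear convergence for every penalty parameter.
These are worst-case results, and the numerical behavior of the method remains to be studied.

\end{document}
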